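# Balancing Weights under Outcome Feedback: A Causal Learning Bound with Sharp Exponent 2/5

Claude

*Autonomous unpublished manuscript*

## Abstract

Martinet's causal learning bound for balancing weights requires the outcomes to be independent given all treatments and covariates. This fails when early outcomes influence whom a study enrolls or treats later. For kernel discrepancies, we extend the bound to arbitrary feedback of this kind, with unknown assignment rules and treatments of any type. Overlap is needed only for the study as a whole, at an effective sample size $M$. We construct nonnegative weights, computed without reading any outcome, whose excess causal risk is $M^{-2/5}$ up to logarithms, and we prove that no estimator improves this exponent. Estimators that ignore the order of the observations, as the usual balancing and regression estimators do, cannot improve on $M^{-1/4}$. When every unit satisfies overlap, our weights recover the rate $M^{-1/2}$ up to logarithms.

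## 1 PRELIMINARIES

Balancing weights make an observational sample resemble a randomized experiment. Martinet [19] formulated this idea for general treatments as Covariate Balance via Discrepancy Minimization (CBDM). His main guarantee [19, Theorem 1] concerns weighted least squares over a class $\mathcal G$, with weights $w_i\le W/n$. It bounds the excess risk by the imbalance, plus $W$ times the Rademacher complexity of $\mathcal G$, plus a multiple of $\|w\|_2$. For kernel discrepancies and i.i.d. data with overlap, this gives the rate $n^{-1/2}$.

Later work on i.i.d. data obtained nonparametric rates for the dose-response curve through balancing [12, 23], doubly robust regression [6] and two-stage kernel regression [15]. The last of these has the optimal dependence on overlap.

Many studies, however, react to their own results. A site that looks promising receives more patients, or a dosing rule is revised. A weight computed from the entire design then depends on the noise of the unit that it multiplies. Learning bounds for such data are available when the propensities are known and bounded below at each step [3, 24]. Doubly robust estimators with estimated propensities require the policies, or their running average, to converge [13, 14]. Predictable weights were used to debias adaptive linear regression in [9], and adaptivity is known to have a cost in linear and kernel regression with unrestricted designs [17].

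**Contributions.** We remove the independence requirement from Martinet's bound for the maximum mean discrepancy (MMD), and determine the price of doing so. The assignment rules may be unknown, deterministic and non-convergent. An investigator may also reorder the units and add arbitrary ones. Up to logarithms, the rates are as follows.

| Design | Estimators | Rate |
|---|---|---|
| Overlap for every unit | our weights | $M^{-1/2}$ |
| Feedback, aggregate overlap | our weights; optimal among all estimators | $M^{-2/5}$ |
| Feedback, aggregate overlap | best estimator that ignores the order | $M^{-1/4}$ |

The last two rows are the main results. The methods of [12, 15, 19, 23], and cross-fitted estimators with random folds, are subject to the last row. To our knowledge, no rate better than $M^{-1/4}$ was previously available in this generality. We do not treat the Wasserstein version of CBDM.

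**Setting.** We observe $Z_i=(T_i,X_i)$ and $Y_i\in[-1,1]$ for $i=1,\dots,n$, in this order. Treatments and covariates take values in standard Borel spaces. The target is $Q=\nu\otimes P_X$, where $P_X$ is the covariate law of the population and $\nu$ is a law on treatments. In [19], $\nu=P_T$. The analyst holds a probability measure $\hat Q$ that estimates $Q$.

**Assumption 1 (Sequential Ignorability).** There are a filtration $(\mathcal A_i)_{i=0}^n$ and a function $\tau$ with $|\tau|\le1$ such that $\hat Q$ is $\mathcal A_0$-measurable, $Z_i$ is $\mathcal A_{i-1}$-measurable, $Y_i$ is $\mathcal A_i$-measurable, and
$$\mathbb E[Y_i\mid\mathcal A_{i-1}]=\tau(Z_i).$$

The dose-response function and the causal risk are
$$\mu(t)=\int\tau(t,x)\,dP_X(x),\qquad \mathcal R(g)=\int(\mu-g)^2\,d\nu .$$

**Assumption 2 (Aggregate Overlap).** For an integer $M\ge1$:

(a) The multiset $\{Z_1,\dots,Z_n\}$ contains a sequence $Z_1^\circ,\dots,Z_{n'}^\circ$ of fixed length, adapted to some filtration of its own, whose one-step conditional laws $P_i^\circ$ satisfy $\sum_iP_i^\circ\ge MQ$ almost surely.

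(b) $\hat Q$ is the conditional expectation, given some $\sigma$-field, of the empirical measure of $M$ i.i.d. draws from $Q$.

Part (a) forces $M\le n$. The analyst knows neither $M$, nor the $P_i^\circ$, nor which units form the sequence. Part (b) covers $\hat Q=Q$ and the empirical measure of at least $M$ draws from $Q$. No independence between the objects in (a) and (b) is required.

**Additional Notations.** Let $\mathcal K$ be a measurable kernel with $\mathcal K(z,z)\le1$, separable RKHS $(\mathcal H,\|\cdot\|)$ and feature map $\Phi$. We assume that the constant function $1$ has norm at most $2$, which can be arranged by passing to $(1+\mathcal K)/2$. We write
$$\Lambda f=\int f\,d\Lambda,\qquad \mathrm{MMD}(\Lambda,\Lambda')=\|\Lambda\Phi-\Lambda'\Phi\|,\qquad P^w=\sum_iw_i\delta_{Z_i}.$$
A function is *$(\gamma,\epsilon)$-approximable* if it is uniformly within $\epsilon$ of an element of $\mathcal H$ of norm at most $\gamma$. A vector $v$ is *predictable* if each $v_i$ is $\mathcal A_{i-1}$-measurable. We fix $\delta\in(0,1)$ and set $L=\lceil\log_2(8n/\delta)\rceil\ge4$. The letter $C$ denotes universal constants.

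## 2 SEQUENTIAL CBDM FRAMEWORK

As in [19], we first compute weights $w$ and then return a minimizer $\hat g_w\in\mathcal G$ of $\sum_iw_i(Y_i-g(T_i))^2$, assumed to exist. Our weights have two parts, $w=v+u$. The predictable part $v$ represents most of $\hat Q$. The part $u$ uses the whole design to represent what remains.

**Peeling.** Let $m\le n$ be a power of two. Below, $I$ ranges over the dyadic intervals $\{a2^j+1,\dots,(a+1)2^j\}\subset\{1,\dots,m\}$.

**Definition 1 (Peeling).** Start with $v=0$ and $\Lambda_0=\hat Q$. For $k=1,\dots,m$:

1. Set $f_k=\sum_{I\ni k}\ \sum_{j\in I,\,j<k}d_j\in\mathcal H$.
2. Let $\theta_k$ be the largest $\theta$ with $\Lambda_{k-1}(f_k\ge\theta)\ge1/m$. Splitting ties proportionally, write $\Lambda_{k-1}=\Lambda_k+\lambda_k/m$. Here $\lambda_k$ is a probability measure on $\{f_k\ge\theta_k\}$ and $\Lambda_k$ is a nonnegative measure on $\{f_k\le\theta_k\}$.
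3. Read the unread units in order, until reaching one with $f_j(Z_i)\le\theta_j+2L$ for all $j\le k$. Set $v_i=1/m$ and $d_k=\Phi(Z_i)-\lambda_k\Phi$.

Stop early if the data run out. Return $v$ and the *remainder* $\Lambda$, which is the last $\Lambda_k$ formed.

Each selected unit thus stands for one stratum $\lambda_k$ of the target. Selecting against the current imbalance is the idea behind approachability [4], herding [8] and online thinning [10]. Here we combine it with a shrinking acceptance region. If the procedure stalls, that region contains only selected units, however the data were ordered.

**Definition 2 (Completion).** Given a measure $\Lambda\le\hat Q$, a cap $\kappa\in(0,1]$ and an integer $R\ge1$, let $u\in[0,\kappa]^n$ minimize
$$R\cdot\mathrm{MMD}(P^u,\Lambda)+\sum_iu_i\big(\log(u_i/\kappa)+L-1\big).$$

This is a variant of the entropic CBDM weights, and it has a dual form like that of [19, Theorem 2]. The first-order condition of the convex program gives $f\in\mathcal H$ with $\|f\|\le R$ such that
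$$u_i=\kappa\min\{1,e^{f(Z_i)-L}\},\tag{1}$$
$$R\cdot\mathrm{MMD}(P^u,\Lambda)=\Lambda f-P^uf.\tag{2}$$

**Definition 3 (Sequential CBDM Weights).** Let $m$, $R$ and $1/\kappa$ range over the powers of two in $[1,n]$. Consider the following candidates $w=v+u$:

- $v$ from peeling, with $u$ the completion of its remainder;
- $v=u=0$;
- $u=0$ and the plain approachability weights $v_i=a_i/m$, where $S_0=0$,
$$a_i=\mathbf 1\{S_{i-1}(Z_i)<-2\},\qquad S_i=S_{i-1}+a_i\Phi(Z_i)-\tfrac mn\hat Q\Phi .$$

The weights $\hat w$ are a candidate minimizing
$$J(w)=\mathrm{MMD}(P^w,\hat Q)+\sqrt L\,\|v\|_2+L^{3/2}R\,\|u\|_2 .$$

The third group of candidates serves only to retain the rate $M^{-1/2}$ on benign designs.

## 3 SPECIAL CASES

### 3.1 Independent Observational Data

In the setting of [19], the data are i.i.d. and $dQ/dP_{T,X}\le W$. Put the whole design in $\mathcal A_0$ and take $Z_i^\circ=Z_i$. Assumption 2 holds with $M=\lfloor n/(2W)\rfloor$ and
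$$\hat Q=\frac1{n(n-1)}\sum_{i\ne j}\delta_{(T_i,X_j)}.$$
Indeed, $\hat Q$ is the conditional expectation of the empirical measure of $(T_{2j-1},X_{2j})_{j\le M}$ given the unordered sample. Every weight vector computed from the design is predictable.

### 3.2 Adaptive Policies

Let the covariates be exogenous and i.i.d., and let $T_i\sim\pi_i(\cdot\mid X_i)$, where $\pi_i$ is an unknown function of the history. Assumption 2 holds with $\hat Q=\nu\otimes\hat P_X$ whenever $\sum_i\pi_i(\cdot\mid x)\ge M\nu$ for all $x$. No individual policy needs to explore. With finitely many treatments, all of them may be deterministic.

### 3.3 Enlarged Cohorts

Start from $M$ i.i.d. units with law $Q$. An investigator who knows their covariates and assignments treats them in any order, and enrolls additional units with any covariates and treatments. These decisions may depend on the outcomes seen so far. The records do not identify the original cohort. Assumption 2(a) holds with $Z^\circ$ equal to the cohort. This is a sequential relative of the monotone adversary of semi-random models [5, 16].

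## 4 THEORY

All proofs are given in the appendix.

### 4.1 Causal Learning Bound

The first result needs no overlap. For $w=v+u$, put
$$\mathcal E(w)=\mathrm{MMD}(P^w,Q)+\sqrt L\,\|v\|_2+L^{3/2}R\,\|u\|_2+L^{3/2}/n .$$

**Theorem 1.** *Suppose that Assumption 1 holds. Let $\mathcal V$ be a family of at most $3n$ predictable vectors in $[0,1]^n$, and let $0\le\epsilon\le1\le\gamma$. With probability at least $1-\delta$, the following statements hold simultaneously for all $w=v+u$, where $v\in\mathcal V$ and $u$ has the form (1) with $\kappa\in[0,1]$, $R\in\{1,\dots,n\}$ and $\|f\|\le R$.*

*(a) If $g$ and $g^2-2\tau g$ are $(\gamma,\epsilon)$-approximable for every $g\in\mathcal G$, then*
$$\mathcal R(\hat g_w)\le\inf_{g\in\mathcal G}\mathcal R(g)+C\gamma\,\mathcal E(w)+C\epsilon .$$

*(b) For every function $\varphi$ of the treatment with $\|\varphi\|\le\gamma$ and $\|\tau\varphi\|\le\gamma$,*
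$$\Big|\sum_iw_iY_i\varphi(T_i)-\int\mu\varphi\,d\nu\Big|\le C\gamma\,\mathcal E(w).$$

The condition on $g^2-2\tau g$ is that of [19, Theorem 1]. The additional condition on $g$ follows from it, by subtraction, whenever it is imposed for both $\tau\equiv0$ and $\tau\equiv1$.

Without feedback, one may take $u=0$ and any design-based $v$. This gives the MMD case of Martinet's bound, with its term of order $W/\sqrt n$ replaced by $\sqrt L\,\|w\|_2\le\sqrt{LW/n}$ for weights in the simplex. With feedback, looking ahead costs $L^{3/2}R\|u\|_2$.

### 4.2 Rates and Consistency Results

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold.*

*(a) With probability at least $1-2\delta$, we have $\mathcal E(\hat w)\le CL^3M^{-2/5}$. Hence, under the condition of Theorem 1(a), with probability at least $1-3\delta$,*
$$\mathcal R(\hat g_{\hat w})\le\inf_{g\in\mathcal G}\mathcal R(g)+C\gamma L^3M^{-2/5}+C\epsilon .$$

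*(b) If the law of each $Z_i$ given $(\hat Q,Z_1,\dots,Z_{i-1})$ is at least $(M/n)Q$, then the same weights satisfy $\mathbb E\,\mathcal E(\hat w)\le C\sqrt{L/M}+L^{3/2}/n$.*

*(c) For $M\ge120$, let $v=0$ and let $u$ be the completion of $\hat Q$ with $\kappa=120/M$ and $R=\lceil M^{1/4}\rceil$. Then $\mathcal E(u)\le CL^2M^{-1/4}$ with probability at least $1-2\delta$.*

The exponent in (a) comes from a trade-off. Ignoring logarithms, peeling incurs error $m^{-1/2}$ and leaves mass $m/M$. Completion represents this mass with relative error $m^{-1/4}$. The two errors agree at $m=M^{4/5}$.

Part (b) applies to i.i.d. data if $\hat Q$ is built from one half of the sample and the other half is weighted. The weights in (c) do not use the order of the observations.

Part (a) also extends the outcome-model consistency result of [19, Theorem 3(a)] for MMD. Suppose that for every $\epsilon>0$ the approximability condition holds with some $\gamma$, and that $M/\log^8n\to\infty$. Taking $\delta=n^{-2}$ and applying the Borel–Cantelli lemma gives $\mathcal R(\hat g_{\hat w})\to\inf_{\mathcal G}\mathcal R$ almost surely.

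### 4.3 Lower Bounds

An additive model with two categorical covariates shows that both exponents are sharp. Let $\nu$ be uniform on $\{0,1\}$, let $x\in\mathbb N^2$, and let
$$\mathcal K(z,z')=\tfrac14\Big[1+tt'\big(1+\mathbf 1\{x_1=x_1'\}+\mathbf 1\{x_2=x_2'\}\big)\Big].$$
An *instance* consists of a function $\tau$ with $\|\tau\|\le1$ and $\tau(0,\cdot)=0$, together with a study as in Section 3.3 run in two waves. Only the design of the second wave depends on outcomes, and only on those of the first. Estimators may be randomized and may know $Q$. An estimator is *order-blind* if it sees only the multiset of observations.

**Theorem 3.** *There is $c>0$ such that, for all large $M$, each of the following holds for a suitable $P_X$ and some $n\le CM\log M$.*

*(a) For every estimator $\hat\mu$ there is an instance on which*
$$\mathbb P\big(|\hat\mu-\mu(1)|\ge cM^{-2/5}/\log^2M\big)\ge1/3 .$$

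*(b) For every order-blind estimator $\hat\mu$ there is an instance on which*
$$\mathbb P\big(|\hat\mu-\mu(1)|\ge cM^{-1/4}/\log^{3/2}M\big)\ge1/3 .$$

*The same bounds hold for the excess risk of estimators with values in $\mathcal G=\{t\mapsto t,\ t\mapsto-t\}$.*

These instances satisfy the conditions of Theorem 1 with $\gamma=4$, $\epsilon=0$ and $\varphi(t)=t$. Theorems 2 and 3 therefore match up to logarithms. Each instance also admits weights with $W=O(\log M)$ and imbalance $O_P(M^{-1/2})$, namely the uniform weights on the cohort. So the conclusion of [19, Theorem 1] is false under feedback, and some modification of it is necessary.

## 5 IMPLEMENTATION DETAILS

If $\hat Q$ has finite support, peeling uses polynomially many kernel evaluations and one weighted quantile per stage. Completion is a convex program over a box. There are $O(\log^3n)$ candidates, and $J$ is observable. The weights require no knowledge of $M$, $\gamma$, $\epsilon$ or the policies. They do require the order of the observations, and Theorem 3(b) shows that this cannot be avoided.

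## 6 CONCLUSION

The causal learning bound for kernel balancing survives arbitrary outcome feedback, provided that the weights are mostly predictable. Under aggregate overlap the optimal exponent is $2/5$, and it falls to $1/4$ if the order of the observations is discarded.

The logarithmic factors are not sharp. Our lower bound uses the enlarged cohorts of Section 3.3. Whether the narrower model of Section 3.2 admits an exponent above $2/5$ remains open.

# Appendix

## A Proof of Theorem 1

Write $\zeta_i=Y_i-\tau(Z_i)$, so that $|\zeta_i|\le2$, and put $\mathcal N(c)=\|\sum_ic_i\zeta_i\Phi(Z_i)\|$. The first lemma uses the hyperbolic cosine method of Pinelis [20].

**Lemma 1.** *Let $c\in[-1,1]^n$ be predictable and let $x\ge1$. With probability at least $1-2n^5e^{-x}$,*
$$\mathcal N(c)\le3\sqrt x\,(\|c\|_2+n^{-4}).$$

*Proof.* Fix $V\in\mathcal H$, and let $d$ be a centered random vector with $\|d\|\le b$. Then $\|V+d\|^2\le\|V\|^2+b^2+2\langle V,d\rangle$. The right side lies between $(\|V\|-b)^2$ and $(\|V\|+b)^2$, and its mean is their midpoint. Since $y\mapsto\cosh(\lambda\sqrt y)$ is increasing and convex,
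$$\mathbb E\cosh(\lambda\|V+d\|)\le\cosh(\lambda\|V\|)\cosh(\lambda b)\le\cosh(\lambda\|V\|)\,e^{\lambda^2b^2/2}.\tag{3}$$
Iterating conditionally gives $\mathbb E[\cosh(\lambda\mathcal N(c))\,e^{-2\lambda^2\|c\|_2^2}]\le1$. Hence $\mathcal N(c)\le x/\lambda+2\lambda\|c\|_2^2$ with probability at least $1-2e^{-x}$.

Take a union bound over $\lambda=\sqrt x/\sigma$ with $\sigma\in\{jn^{-4}:1\le j\le n^5\}$, and use the least such $\sigma\ge\|c\|_2$. ∎

The next lemma is the usual conversion of a perceptron mistake bound into a cover [1, 2, 21]. A *rule* reads vectors $\psi_1,\dots,\psi_N$ in the unit ball of a Hilbert space, and outputs numbers $p_i$ that depend only on $\psi_1,\dots,\psi_i$.

**Lemma 2.** *For $R\ge1$ and $0<\eta\le1$, there is a family of at most $(2N+1)^{4R^2/\eta^2}$ rules with the following property. For every input sequence and every $U$ with $\|U\|\le R$, some rule satisfies*
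$$\langle U,\psi_i\rangle-\eta\le p_i\le\langle U,\psi_i\rangle\quad\text{for all }i.$$

*Proof.* Index the rules by lists of at most $4R^2/\eta^2$ pairs $(i,\pm)$, with repetitions allowed. A rule starts from $V=0$. At time $i$ it adds $\pm\frac\eta2\psi_i$ to $V$ for each listed pair $(i,\pm)$, and then outputs $\langle V,\psi_i\rangle-\eta/2$.

Given $U$, build the list as follows. At time $i$, as long as $|\langle U-V,\psi_i\rangle|>\eta/2$, update with the sign of this inner product. Each update decreases $\|U-V\|^2$ by at least $\eta^2/4$. So there are at most $4R^2/\eta^2$ updates. ∎

### Proof of Theorem 1

Fix $R$. For $j=0,\dots,j_*=\lceil\log_2n\rceil$, apply Lemma 2 with $\psi_i=\Phi(Z_i)$ and $\eta=2^{-j}$. Each rule defines a predictable vector with entries $\min\{1,e^{p_i-L}\}$.

Let $h_i=\min\{1,e^{f(Z_i)-L}\}$ with $\|f\|\le R$. At each level $j$, one of these vectors, say $h^j$, satisfies $e^{-2^{-j}}h\le h^j\le h$. With $h^{-1}=0$, it follows that
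$$\|h^j-h^{j-1}\|_2\le2^{1-j}\|h\|_2 .$$

At level $j$ there are at most $\exp(5R^24^jL)$ pairs of rules that can produce the increment. Apply Lemma 1 to each of them with $x=15R^24^jL$, and to each $v\in\mathcal V$ with $x=10L$. Since $e^{-L}\le\delta/(8n)$, the total failure probability over all $R$, $j$ and $v$ is at most $\delta$.

Outside the failure event, each increment contributes at most $CR\sqrt L(\|h\|_2+n^{-3})$. Also $\mathcal N(h-h^{j_*})\le2\|h\|_1/n\le2\|h\|_2$. Summing over at most $L$ levels, and using $u=\kappa h$ and $R\le n$, we obtain
$$\mathcal N(w)\le C\big(\sqrt L\,\|v\|_2+L^{3/2}R\|u\|_2+L^{3/2}/n\big).\tag{4}$$

For (b), the error equals $(P^w-Q)(\tau\varphi)+\sum_iw_i\zeta_i\varphi(T_i)$. Its absolute value is at most $\gamma\,\mathrm{MMD}(P^w,Q)+\gamma\,\mathcal N(w)$.

For (a), write $\hat g=\hat g_w$ and $\ell_g=g^2-2\tau g$. Since $Q$ is a product measure, $\mathcal R(\hat g)-\mathcal R(g)=Q(\ell_{\hat g}-\ell_g)$. The definition of $\hat g$ gives
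$$P^w(\ell_{\hat g}-\ell_g)\le2\sum_iw_i\zeta_i(\hat g-g)(T_i).$$
Replacing $\ell_{\hat g}$, $\ell_g$, $\hat g$ and $g$ by their approximants yields
$$\mathcal R(\hat g)-\mathcal R(g)\le2\gamma\,\mathrm{MMD}(P^w,Q)+4\gamma\,\mathcal N(w)+\epsilon\,(2+10\|w\|_1).$$
Finally, $\|w\|_1=P^w1\le1+2\,\mathrm{MMD}(P^w,Q)$. Together with (4) and $\epsilon\le\gamma$, this proves (a). ∎

## B Proof of Theorem 2

We first turn Assumption 2 into a property of the realized design. It has to hold uniformly over a class of functions, because the added units can depend on the entire hidden sequence.

Fix measurable maps $\Psi_1,\dots,\Psi_m$ into the unit ball of a separable Hilbert space, and fix $\rho\ge1$, with $m\le\min(n,\rho^2)$. The associated *test class* consists of the functions
$$h(z)=\min\Big\{1,\ \min_{k\le m}\exp\big(c_k+\langle U,\Psi_k(z)\rangle\big)\Big\},$$
where $\|U\|\le\rho$ and each $c_k$ is either $+\infty$ or an integer with $|c_k|\le\rho+1$.

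**Lemma 3.** *With probability at least $1-2e^{-3L}$, every $h$ in the test class satisfies*
$$\hat Qh\le\frac{120}M\Big(\sum_{i=1}^nh(Z_i)+C\rho^2L\Big).$$

*Proof.* For a sequence of at most $2n$ points, feed the $m$ vectors $\Psi_k(z)$ of each point to Lemma 2, with $\eta=1$. Enumerate the thresholds $c_k$ as well. This gives
$$N_0\le(4n^2+1)^{4\rho^2}(2\rho+4)^m\le e^{C\rho^2L}$$
sequential rules with outputs in $[0,1]$. For every sequence and every $h$, one of them outputs a value in $[h(z)/e,h(z)]$ at each point $z$.

We use a decoupled tangent sequence [11, 21]. Given the final $\sigma$-field of the filtration of $Z^\circ$, draw $Z_i'\sim P_i^\circ$ independently. Present the pairs $\{Z_i^\circ,Z_i'\}$ to a fixed rule, ordering each pair by an independent fair coin.

Given the past, the two points of a pair are i.i.d. Given also the presented pair, the two outputs $a,b\in[0,1]$ are determined, and each point is equally likely to be $Z_i^\circ$. Moreover,
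$$\tfrac12\big(e^{a/2-2b}+e^{b/2-2a}\big)\le1,$$
because the left side is convex and the inequality holds at the four corners of $[0,1]^2$. Let $p_i^\circ$ and $p_i'$ be the outputs at $Z_i^\circ$ and $Z_i'$. Then $\exp\sum_i(p_i'/2-2p_i^\circ)$ has expectation at most one, and the same holds with the roles exchanged.

Sum over the rules, and integrate out the $Z_i'$ by Jensen's inequality. This gives
$$\mathbb E\exp\sup_h\sum_i\Big[\frac{P_i^\circ h}{2e}-2h(Z_i^\circ)\Big]\le N_0,\qquad
\mathbb E\exp\sup_h\sum_i\Big[\frac{h(Z_i^\circ)}{2e}-2P_i^\circ h\Big]\le N_0 .$$
The second inequality applies equally to the $M$ i.i.d. draws of Assumption 2(b). Another use of Jensen's inequality gives
$$\mathbb E\exp\sup_hM\Big[\frac{\hat Qh}{2e}-2Qh\Big]\le N_0 .$$

Put $D=\log N_0+3L$. By Markov's inequality and Assumption 2(a), with the stated probability all $h$ satisfy
$$MQh\le4e\sum_{i=1}^nh(Z_i)+2eD,\qquad M\hat Qh\le4eMQh+2eD .$$
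Combine these and use $16e^2<120$. ∎

Below we use one deterministic test class for each $m$ and one for each $R$, so at most $2n$ in total. Let $\Omega$ be the event that Lemma 3 holds for all of them. Then $\mathbb P(\Omega)\ge1-\delta$.

**Lemma 4 (Peeling).** *The output of Definition 1 satisfies $\|v\|_2\le m^{-1/2}$ and $\mathrm{MMD}(P^v+\Lambda,\hat Q)\le4\sqrt{L/m}$. On $\Omega$, the mass of $\Lambda$ is at most $CmL^5/M$.*

*Proof.* The bound on $\|v\|_2$ is immediate. Let $k_*$ be the number of completed stages, and put $S_I=\sum_{j\in I,\,j\le k_*}d_j$. If unit $i$ is selected at stage $k$, then
$$\langle f_k,d_k\rangle=f_k(Z_i)-\lambda_kf_k\le2L .$$
Each $k$ lies in $1+\log_2m\le L$ dyadic intervals, and $\|d_k\|\le2$. Expanding the squares,
$$\sum_I\|S_I\|^2=\sum_{k\le k_*}\Big(2\langle f_k,d_k\rangle+(1+\log_2m)\|d_k\|^2\Big)\le8mL.\tag{5}$$
The embedding of $P^v+\Lambda-\hat Q$ is $S_{\{1,\dots,m\}}/m$, minus $\lambda_{k_*+1}\Phi/m$ if $k_*<m$. Its norm is at most $\sqrt{8L/m}+1/m\le4\sqrt{L/m}$.

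If $k_*=m$, then $\Lambda=0$. Suppose that $k_*<m$. We encode all the $f_k$ in a single short vector, using the Rademacher–Menshov decomposition. The binary expansion of $k-1$ splits $\{1,\dots,k-1\}$ into at most $L$ dyadic intervals. For each $I\ni k$, the set $I\cap\{1,\dots,k-1\}$ is a union of some of them. Therefore
$$f_k=\sum_Ia_{kI}S_I\qquad(k\le k_*+1),$$
where the coefficients $a_{kI}\in[0,L]$ are deterministic and at most $L$ of them are nonzero for each $k$.

In $\bigoplus_I\mathcal H$, put
$$\Psi_k(z)=L^{-3/2}\big(a_{kI}\Phi(z)\big)_I,\qquad U=-L^{3/2}(S_I)_I .$$
Then $\|\Psi_k(z)\|\le1$, and $\langle U,\Psi_k(z)\rangle=-f_k(z)$ for $k\le k_*+1$. By (5), $\|U\|^2\le\rho^2:=8mL^4$. In particular $|\theta_k|\le\rho$. Thus
$$h=\min\Big\{1,\ \min_{k\le k_*+1}e^{\lceil\theta_k\rceil-f_k}\Big\}$$
belongs to the test class of these maps.

Since $\Lambda\le\Lambda_k$ for all $k\le k_*+1$, we have $h=1$ almost everywhere for $\Lambda$. So the mass of $\Lambda$ is at most $\hat Qh$.

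On the other hand, the data ran out, so every unselected unit was read and rejected. Such a unit has $f_k(Z_i)>\theta_k+2L$ for some $k\le k_*+1$, and hence $h(Z_i)\le e^{1-2L}\le1/n$. It follows that $\sum_ih(Z_i)\le m+1$. Lemma 3 now gives $\hat Qh\le CmL^5/M$. ∎

**Lemma 5 (Completion).** *On $\Omega$, let $\Lambda\le\hat Q$ have mass $\alpha$, let $120/M\le\kappa\le1$ and let $R\le n$. The completion of $\Lambda$ satisfies*
$$R\cdot\mathrm{MMD}(P^u,\Lambda)+\|u\|_1\le\alpha L+C\kappa R^3L .$$

*Proof.* Take $f$ from (1) and (2), and write $y_i=f(Z_i)$. For integers $L\le c\le R$, the function $h_c=\min\{1,e^{f-c}\}$ belongs to the test class with $m=1$, $\Psi_1=\Phi$ and $\rho=R$. Since $f\le R$, summing a geometric series gives
$$(f-L)_+\le\sum_{c=L}^Rh_c\le\big((f-L)_++3\big)\min\{1,e^{f-L}\}.$$
By Lemma 3 and (1),
$$\Lambda f\le\alpha L+\hat Q(f-L)_+\le\alpha L+C\kappa R^3L+\sum_iu_i\big((y_i-L)_++3\big).$$
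Subtract $P^uf$, add $\|u\|_1$ and use (2):
$$R\cdot\mathrm{MMD}(P^u,\Lambda)+\|u\|_1\le\alpha L+C\kappa R^3L+\sum_iu_i\big(4-\min\{y_i,L\}\big).$$
The terms with $y_i\ge4$ are nonpositive. Each other term equals $\kappa e^{y_i-L}(4-y_i)\le\kappa e^{3-L}$. The last sum is therefore at most $3\kappa$. ∎

### Proof of Theorem 2

Each $v_i$ in Definition 3 is a function of $\hat Q,Z_1,\dots,Z_i$, and there are at most $3n$ vectors $v$. So Theorem 1 applies to $\hat w$.

Put $\Delta=\mathrm{MMD}(\hat Q,Q)$. Assumption 2(b), Jensen's inequality and (3) give $\mathbb E\Delta^2\le1/M$ and $\mathbb E\cosh(\lambda M\Delta)\le e^{2\lambda^2M}$. Taking $\lambda=\sqrt{L/M}$ shows that $\Delta\le3\sqrt{L/M}$ with probability at least $1-\delta$. Since
$$\mathcal E(w)\le J(w)+\Delta+L^{3/2}/n,$$
it suffices to bound $J$ for one candidate in each of (a) and (b), and for $u$ in (c).

**(a)** If $M<L^5$, the zero candidate has $J\le1\le L^3M^{-2/5}$. Otherwise $M\ge1024$, and we can choose candidate parameters with
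$$m\le(M/L^5)^{4/5}<2m,\qquad m^{1/4}\le R<2m^{1/4},\qquad \frac{120}M\le\kappa<\frac{240}M .$$
On $\Omega$, Lemmas 4 and 5 give $R\cdot\mathrm{MMD}(P^u,\Lambda)+\|u\|_1\le CmL^6/M$. Hence
$$\mathrm{MMD}(P^u,\Lambda)\le\frac{Cm^{3/4}L^6}M,\qquad\|u\|_2\le\sqrt{\kappa\|u\|_1}\le\frac{C\sqrt m\,L^3}M .$$
With Lemma 4 and the triangle inequality,
$$J(v+u)\le C\Big(\sqrt{L/m}+\frac{m^{3/4}L^6}M\Big)\le CL^3M^{-2/5}.$$

**(b)** Use the approachability candidate with $M/2<m\le M$, and put $p=m/n$. We have $\|a_i\Phi(Z_i)-p\hat Q\Phi\|^2\le3a_i+p$, so
$$\|S_i\|^2+a_i-\|S_{i-1}\|^2\le2\min\{S_{i-1}(Z_i)+2,\,0\}-2p\,\hat QS_{i-1}+p .$$
The conditional law of $Z_i$ is at least $pQ$. So the conditional mean of the first term on the right is at most $2p(QS_{i-1}+2)$, and that of the whole right side is at most $2p\Delta\|S_{i-1}\|+5p$.

Let $B=\max_i\mathbb E[\|S_i\|^2+\sum_{j\le i}a_j]$. Summing and using the Cauchy–Schwarz inequality gives $B\le2\sqrt{mB}+5m$, so $B\le12m$. Since $\mathrm{MMD}(P^v,\hat Q)=\|S_n\|/m$ and $\|v\|_2^2=\sum_ia_i/m^2$, we get $\mathbb EJ(v)\le C\sqrt{L/M}$.

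**(c)** On $\Omega$, Lemma 5 with $\alpha=1$ gives $\mathrm{MMD}(P^u,\hat Q)\le CLM^{-1/4}$ and $\|u\|_2\le C\sqrt{L/M}$. Thus $J(u)\le CL^2M^{-1/4}$. ∎

## C Proof of Theorem 3

We use two fuzzy hypotheses [22] and moment matching [18]. The constructions are arranged so that outcome-dependent selection cancels the linear term of the likelihood.

Bernstein's inequality [7] states that $|p'(0)|\le k\sup_{[-1,1]}|p|$ for polynomials $p$ of degree at most $k$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\varrho$ on $[-1,1]$, of total variation norm at most $k$, such that $\int p\,d\varrho=p'(0)$ for all such $p$. After antisymmetrizing, we may assume that $\varrho$ is odd. Write $[y]$ for the projection of a real number $y$ onto $[-1,1]$.

**Lemma 6.** *Let $y_i$ be independent fair signs, let $k\ge2$, and suppose that $\sum_ia_i^2\le1/(2k)$. With $S=\sum_ia_iy_i$,*
$$\mathbb E\Big|\int\prod_i(1+sa_iy_i)\,d\varrho(s)-S\Big|\le k2^{-k},\qquad\mathbb E\big|S-[S]\big|\le e^{-k}.$$

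*Proof.* The coefficient of $s^j$ in the product has second moment at most $(\sum_ia_i^2)^j\le4^{-j}$. The terms of degree at most $k$ integrate to $S$. The others contribute at most $k\sum_{j>k}2^{-j}$. For the second claim, integrate Hoeffding's bound $\mathbb P(|S|>t)\le2e^{-kt^2}$ over $t\ge1$. ∎

In both constructions, the support of $P_X$ consists of $N$ blocks of equal mass, and $k=\lceil10\log_2N\rceil$. Each block receives a label: $(\mathsf A,s)$ with $s=\pm1$, or $(\mathsf B,s)$ or $(\mathsf C,s)$ with $s\in[-1,1]$. Given the labels, the blocks are generated independently. Outcomes are signs with mean $\tau$.

For a label $\lambda$, let $p_\lambda$ be the law of the block's data. Let $m_\lambda$ be the expectation of the block's average of $\tau(1,\cdot)$. For a constant $\beta\in(0,2]$, define a signed measure $\omega$ on labels by
$$\omega=\tfrac12(\delta_1-\delta_{-1})\ \text{ on }\mathsf A,\qquad\omega=\varrho\ \text{ on }\mathsf B,\qquad\omega=-\beta\varrho\ \text{ on }\mathsf C .$$

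**Lemma 7.** *Suppose that $\|\int p_\lambda\,d\omega\|_1\le4k2^{-k}$, that $m_\lambda$ is odd in $s$, that $\int m_\lambda\,d\omega=\Gamma>0$, and that all block averages are at most $20\Gamma$ in absolute value. Then there are two priors on the labels whose data laws are at total variation distance $o(1)$ as $N\to\infty$. With probability $1-o(1)$, we have $\mu(1)\ge\Gamma/(8k)$ under the first and $\mu(1)\le-\Gamma/(8k)$ under the second.*

*Proof.* The positive and negative parts $\omega_\pm$ are mirror images under $s\mapsto-s$. Their common mass $\omega_0$ lies in $[1/2,2k]$. Draw the labels independently from $\omega_+/\omega_0$ for the first prior, and from $\omega_-/\omega_0$ for the second.

The data laws are at $L^1$ distance at most $8Nk2^{-k}=o(1)$. The means of $\mu(1)$ are $\pm\Gamma/(2\omega_0)$, of magnitude at least $\Gamma/(4k)$, and its variance is at most $400\Gamma^2/N$. Chebyshev's inequality finishes the proof. ∎

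Under one of these priors, any estimator therefore misses the sign of $\mu(1)$ with probability at least $1/2-o(1)$. On that event its error is at least $|\mu(1)|$. Choosing the wrong element of $\mathcal G$ has excess risk $2|\mu(1)|$. Since the worst instance is at least as hard as the prior average, it remains to construct the blocks.

### Proof of Theorem 3(a)

Let $q=\lceil M^{1/5}\rceil$, $N=q^2$ and $a=1/(2kq)$. Block $j$ has $q$ *sites* $b$ and $N$ *types* $\ell$. After coding pairs as integers, its covariate values are $x=((j,b),(j,\ell))$. Let $P_X$ be uniform on these $q^5$ points.

The cohort consists of the first $M$ terms of an i.i.d. sequence from $Q$. Call the first $M'$ terms the *extended cohort*, where $M'$ is an independent Poisson variable with mean $2q^5$. Its counts at the points $(t,x)$ are independent Poisson variables with mean one.

**The response.** In each block, independently of the extended cohort, draw a uniform ordered pair $(b_1,b_2)$ of distinct sites and independent fair marks $\xi_\ell\in\{0,1\}$. Set
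$$\tau(1,x)=\begin{cases}0&\text{for }(\mathsf A,s),\\ sa\,\mathbf 1\{b=b_1\}&\text{for }(\mathsf B,s),\\ s(a/q)\,\xi_\ell&\text{for }(\mathsf C,s).\end{cases}$$
The squared site and type coefficients of one block sum to at most $a^2$, because $N=q^2$. Hence $\|\tau\|^2\le4Na^2\le1$.

**The design.** Let $\mathcal D$ be the set of types $\ell$ such that $\xi_\ell=1$, or the extended cohort has a treated unit at $(b_1,\ell)$ or $(b_2,\ell)$. Types belong to $\mathcal D$ independently with probability $p=1-e^{-2}/2$. The pair $(\mathcal D,\xi)$ is independent of $(b_1,b_2)$. Given $\mathcal D$, the marks have mean $1/(2p)$ on $\mathcal D$ and vanish elsewhere.

1. The first wave has $k$ treated units at every $(b,\ell)$ with $\ell\in\mathcal D$. Let $S_b$ be the sum of the outcomes at site $b$, and let $\bar S=q^{-1}\sum_bS_b$.
2. One site $b_*$ is then closed. For labels $\mathsf B$ and $\mathsf C$, take $b_*=b_1$. For $(\mathsf A,s)$, put $a'=a(q-1)/q$. Take $b_*=b_1$ with probability $\frac12\big(1+s\,[a'(S_{b_2}-S_{b_1})]\big)$, and $b_*=b_2$ otherwise.
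3. The second wave has $k$ treated units at every $(b,\ell)$ with $b\ne b_*$ and $\ell\notin\mathcal D$.

Add $k$ control units at every covariate value. Pad the second wave with controls at a fixed point until $n=2kq^5$. List each wave in a fixed lexicographic order.

The extended cohort has no treated unit at $(b_*,\ell)$ for $\ell\notin\mathcal D$. So the design contains the cohort unless $M'<M$ or one of the Poisson counts exceeds $k$. This exceptional event has probability at most $\mathbb P(M'<M)+2q^5e\,2^{-k}=o(1)$, and it is known before any outcome is observed. On it, use instead the cohort followed by padding.

This modification changes the joint law of $\tau$ and the data by $o(1)$, so we ignore it in the calculation. After it, every realization of the labels, pairs and marks defines a valid instance.

**The cancellation.** The data of a block are $\mathcal D$, $b_*$ and the treated outcomes. Take as reference the law in which $\mathcal D$ is as above, $b_*$ is independent and uniform, and the outcomes are independent fair signs. The densities are
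$$(\mathsf A,s):\quad1+\frac s{q-1}\sum_{b\ne b_*}\big[a'(S_b-S_{b_*})\big],$$
$$(\mathsf B,s):\quad\prod_{i\text{ in wave 1 at }b_*}(1+sa\,y_i),$$
$$(\mathsf C,s):\quad\mathbb E_{\xi\mid\mathcal D}\prod_{i\text{ in wave 1}}\big(1+s(a/q)\,\xi_{\ell_i}y_i\big).$$
In each case the relevant squared coefficients sum to at most $2a^2kN=1/(2k)$. Take $\beta=2p$, and apply Lemma 6 conditionally on $\mathcal D$, $b_*$ and $\xi$. Up to an $L^1$ error of at most $e^{-k}+3k2^{-k}\le4k2^{-k}$, the density of $\int p_\lambda\,d\omega$ is
$$a(\bar S-S_{b_*})+aS_{b_*}-2p\cdot\frac{a\bar S}{2p}=0 .$$

The target does not cancel:
$$\Gamma=\frac aq-2p\cdot\frac a{2q}=\frac{(1-p)\,a}q .$$
Block averages are at most $a/q=2e^2\Gamma<20\Gamma$ in absolute value. Lemma 7 applies, and $\Gamma/(8k)$ has order $k^{-2}q^{-2}\asymp M^{-2/5}/\log^2M$. ∎

### Proof of Theorem 3(b)

Let $N=\lceil2\sqrt M\rceil$ and $a^2=1/(8kN)$. Block $j$ is the single point $x=(j,j)$. The first wave has $N$ treated and $N$ control units at each point. Let $S_1$ be the sum of a block's treated outcomes in this wave. In the second wave, the block may be *extended* by $N$ more treated units:

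- For $(\mathsf A,s)$, set $\tau(1,x)=0$ and extend with probability $\frac12(1+s\,[2aS_1])$.
- For $(\mathsf B,s)$, set $\tau(1,x)=sa$ and never extend.
- For $(\mathsf C,s)$, set $\tau(1,x)=sa$ and always extend.

Pad with controls until $n=3N^2$. We have $\|\tau\|^2\le4Na^2\le1$. The first wave contains an independent cohort of size $M$, except with probability at most $2Ne^{N/8}2^{-N}=o(1)$. We handle this event as in part (a).

Let $S$ be the sum of all treated outcomes in the block, and take $\beta=1/2$. Use as reference measure the sum of the uniform laws on $N$ signs and on $2N$ signs. By Lemma 6, up to an $L^1$ error of $4k2^{-k}$, the signed density for the ordered data is
$$-aS+aS=0\quad\text{without extension},\qquad aS_1-\tfrac12aS\quad\text{with extension}.$$
Forgetting the order cannot increase the error. It replaces $S_1$ by its conditional mean $S/2$, so the second expression vanishes too.

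Thus Lemma 7 applies to the unordered data with $\Gamma=a-a/2=a/2$. The separation $\Gamma/(8k)$ has order $M^{-1/4}/\log^{3/2}M$. ∎
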